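\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\def\bmx{\bm{x}}
\def\bms{\bm{s}}
\def\bme{\bm{e}}
\def\bmxi{\bm{\xi}}
\def\EE{\mathsf{E}}
\def\ZZ{\mathcal{Z}}
\def\FF{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Breakdown of Microscopic Decoupling near Nondegenerate First-Order Transitions of Linear Vector Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a mismatched Bayesian detector decouples a linear vector channel into independent scalar channels. For Gaussian channel matrices, bounded i.i.d.\ inputs and smooth memoryless channels, we prove that decoupling forces a family of scalar inequalities, of which the de Almeida--Thouless (AT) condition is one end. We then consider any first-order transition of the matched detector whose worse phase is nondegenerate, on a channel whose output is correlated with its input and is finite-valued or contains additive Gaussian noise. We prove that a suitable, arbitrarily small mismatch destroys replica symmetry on an interval of loads adjoining the transition, although the AT condition holds strictly. The posterior of two fixed input elements then fails to factorize in the large-system limit. For binary CDMA at small noise, it suffices to underestimate the noise variance slightly.
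\end{abstract}

\section{Introduction}
The replica method describes large code-division multiple-access (CDMA) and multi-antenna systems through the {\em decoupling principle}~\cite{Tanaka,GV}. Nakamura and Tanaka~\cite{NT} carried this description down to individual input elements, for a general memoryless channel and a detector whose prior and channel model may both be wrong. Their derivation assumes replica symmetry (RS). The test of this assumption that it supplies is the de Almeida--Thouless (AT) condition~\cite{AT}.

For matched detectors the RS formulas are now theorems, on both sides of any phase transition~\cite{RP,BKMMZ}. For mismatched detectors there are proofs under log-concavity~\cite{BCPS,SS}. A real detector, however, is never exactly matched, and a discrete constellation is not log-concave. One would like to know at least that a nearly matched detector which passes the AT test decouples the channel.

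In this paper we show that this is false, for a general reason. We first prove a necessary condition for RS, valid for mismatch of any size and stronger than the AT condition. We then show, under the assumptions stated below, that a matched detector at a nondegenerate first-order transition meets this condition with equality, and that an arbitrarily small mismatch can violate it.

\section{Linear Vector Channel}
\label{sec:model}
Let $H$ be an $N\times K$ matrix with rows $\bm h_\mu^T$, and put $\bms(\bmx)=H\bmx/\sqrt K$. Given $H$ and the input $\bmx_0$, the outputs $y_\mu$ are independent, with densities $\rho_0(y|s_\mu(\bmx_0))$ relative to a $\sigma$-finite measure $dy$. The detector postulates a prior $P$ and a channel $\rho$. Its posterior is
\begin{equation}
\frac1{\ZZ}\prod_{\mu=1}^N\rho\big(y_\mu|s_\mu(\bmx)\big)\prod_{k=1}^KP(dx_k).
\end{equation}
We write $\langle\cdots\rangle$ for the average over independent samples $\bmx^1,\bmx^2,\ldots$ from it. In the large-system limit, $K\to\infty$ and $N=\lfloor\alpha K\rfloor$, so the load is $\beta=1/\alpha$. We assume the following.
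\begin{itemize}
\item The elements of $H$ are i.i.d.\ standard Gaussian.
\item The elements of $\bmx_0$ are i.i.d.\ with law $P_0$ and second moment $r_0$, independently of $H$. Both $P_0$ and $P$ are supported in $[-1,1]$, and neither is a point mass.
\item The functions $u_0=\log\rho_0$ and $u=\log\rho$ are bounded above and have bounded second and third derivatives in $s$. The function $w(y)=(1+|u(y,0)|+|u_0(y,0)|)^{1/2}$ has all moments finite when $y\sim\rho_0(\cdot|s_0)$ and $s_0\sim\mathcal N(0,r_0)$.
\end{itemize}
Gaussian, probit and logistic channels are included. No concavity is required.

We say that {\em RS holds} if $\EE\langle(R-\langle R\rangle)^2\rangle\to0$ for $R=\bmx^1\cdot\bmx^2/K$ and for $R=\|\bmx^1\|^2/K$. The ansatz of~\cite{NT} is stronger, since it also gives constant limits to
\[
m_K=\bmx_0\cdot\langle\bmx\rangle/K,\qquad q_K=\|\langle\bmx\rangle\|^2/K,\qquad r_K=\langle\|\bmx\|^2\rangle/K .
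\]
RS is equivalent to microscopic decoupling of two elements, that is, to
\begin{equation}
\langle\phi_1(x_1)\phi_2(x_2)\rangle-\langle\phi_1(x_1)\rangle\langle\phi_2(x_2)\rangle\to0
\label{eq:dec}
\end{equation}
in probability for all continuous $\phi_1,\phi_2$. Expanding the two variances shows that \eqref{eq:dec} implies RS. Lemma~\ref{lem:cavity} gives the converse.

\section{Main Results}
Let $Dt$ be the standard Gaussian measure, and let $z$ denote an independent standard Gaussian variable. Parameters $\Theta=(m,q,r,E,F,G)$, with $v=r-q$, define two scalar problems.

On the input side, let $b=Ex_0+\sqrt Fz$ with $x_0\sim P_0$, and define the probability measure
\[
P_b(dx)=\exp\big[bx+\tfrac12(G-F)x^2-\Lambda(b)\big]P(dx),
\]
with mean $f(b)$ and variance $V(b)$. This is the scalar posterior with modulated prior found in~\cite{NT}.

On the output side, let $(s_0,\omega)$ be centered Gaussian with variances $r_0,q$ and covariance $m$, and let $y\sim\rho_0(\cdot|s_0)$. Put
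\[
\bar\rho=\bar\rho_v(y|\omega)=\int\rho(y|\omega+\sqrt v\,t)\,Dt,\qquad g=\partial_\omega\log\bar\rho,\qquad g'=\partial_\omega g.
\]
The {\em output posterior} is the law $\mathcal N(\omega,v)$ of $s$ reweighted by $\rho(y|s)/\bar\rho$. It has mean $\omega+vg$ and variance $v+v^2g'$.

In this notation the saddle-point equations are
\begin{align}
E&=\alpha\EE[u_0'(y,s_0)g],&F&=\alpha\EE[g^2],&G&=\alpha\EE[g'+g^2],\label{eq:out}\\
m&=\EE[x_0f],&q&=\EE[f^2],&r&=\EE[f^2+V].\label{eq:in}
\end{align}
Every solution has $v>0$. Its free energy and AT parameter are
\[
\FF=\alpha\EE\log\bar\rho+\EE\Lambda(b)-Em+\tfrac12Fq-\tfrac12Gr,\qquad
\lambda=\alpha\,\EE[g'^2]\,\EE[V^2].
\]

Let $I_b(\gamma)$ be the mutual information between $x\sim P_b$ and $\sqrt\gamma x+z$. Let $W(t)\,Dt$ be the law of $t=(s-\omega-vg)/\sqrt v$ under the output posterior. Let $\Psi_W(\tau)$ be the relative entropy of the law of $\sqrt\tau\,t+\sqrt{1-\tau}\,z$ with respect to $Dt$. Define
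\begin{equation}
\Sigma(\tau)=\sup_{\gamma\ge0}\big\{\EE I_b(\gamma)-\tfrac12\gamma(1-\tau)v\big\}-\alpha\,\EE\Psi_W(\tau).
\label{eq:Sigma}
\end{equation}
We call a solution {\em admissible} if $\Sigma(\tau)\ge0$ for all $0<\tau<1$. When $P$ has finite support, $\Sigma(1)$ is the RS prediction for the posterior entropy per element.

\begin{theorem}\label{th:nec}
Under the assumptions of Section~\ref{sec:model}, suppose that RS holds. Then, along a subsequence, the distance from $(m_K,q_K,r_K)$ to the set of triples $(m,q,r)$ of admissible solutions tends to zero in probability. In particular, a constant limit of $(m_K,q_K,r_K)$ must belong to an admissible solution. Every admissible solution satisfies the AT condition $\lambda\le1$.
\end{theorem}

We next recall the matched case $P=P_0$, $\rho=\rho_0$. Let $\varphi_{\rm out}(q)$ be $\EE\log\bar\rho$ at $(m,q,r)=(q,q,r_0)$, and let $\varphi_{\rm in}(E)$ be $\EE\Lambda(b)$ at $F=E$, $G=0$. The matched detector is governed by the maximizers of
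\[
\Phi_\alpha(q)=\alpha\varphi_{\rm out}(q)+\inf_{E\ge0}\{\varphi_{\rm in}(E)-Eq/2\},\qquad0\le q\le r_0 .
\]
We call $\alpha_c>0$ a {\em first-order transition} if $\Phi_{\alpha_c}$ has more than one maximizer. Let $q_-<q_+$ be the smallest and the largest. The worse phase $q_-$ corresponds to a solution $\Theta_-=(q_-,q_-,r_0,E_-,E_-,0)$. We call the transition {\em nondegenerate} if $\lambda<1$ at $\Theta_-$. We add two assumptions on the true channel.
\begin{itemize}
\item For $s_0\sim\mathcal N(0,r_0)$, the variable $\EE[s_0|y]$ is not almost surely zero.
\item Either the output alphabet is finite, or $y=\phi(s,A)+\sigma_0z$. Here $\sigma_0>0$, $A$ is independent randomness, $\phi$ is continuous in $s$, and $|\phi|\le C(1+|s|)$.
\end{itemize}

\begin{theorem}\label{th:main}
Under these assumptions, let $\alpha_c$ be a nondegenerate first-order transition. There is a bounded function $\chi(y,s)$, with three bounded derivatives in $s$ and $\int\rho_0\chi\,dy=0$, for which the following holds. For every sufficiently small $\theta>0$ there is $\alpha_\theta<\alpha_c$ such that the detector
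\[
P=P_0,\qquad\rho=\rho_0\,(1+\theta\chi)
\]
violates RS, and hence \eqref{eq:dec}, at every $\alpha\in(\alpha_\theta,\alpha_c)$. At these parameters \eqref{eq:out}--\eqref{eq:in} have a unique solution near $\Theta_-$, and it has $\lambda<1$.
\end{theorem}

For binary CDMA the mismatch can be the most ordinary one.

\begin{theorem}\label{th:cdma}
Let $P=P_0$ be uniform on $\{\pm1\}$, and let $\rho_0,\rho$ be additive Gaussian channels with noise variances $\sigma_0^2,\sigma^2$. Let $\alpha_c$ be a first-order transition with $E_-\le1$; one exists for every sufficiently small $\sigma_0$. For every $\sigma<\sigma_0$ close enough to $\sigma_0$ there is $\alpha_\sigma<\alpha_c$ such that
\[
\limsup_{K\to\infty}\EE\big(\langle x_1x_2\rangle-\langle x_1\rangle\langle x_2\rangle\big)^2>0\qquad(\alpha_\sigma<\alpha<\alpha_c),
\]
although the solution near $\Theta_-$ has $\lambda<1$ and positive entropy $\Sigma(1)$.
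\end{theorem}

The proofs occupy Sections~\ref{sec:nec} and~\ref{sec:main}. The two usual tests of RS, the AT condition and positivity of the entropy, inspect the ends $\tau\to0$ and $\tau=1$ of \eqref{eq:Sigma}. The violation found here lies between them.

In physical terms $\Sigma$ is a complexity in the sense of Monasson~\cite{Monasson}. Symmetry breaking in CDMA was studied by the replica method in~\cite{YUTO}. For the $p$-spin model, a triple point on the Nishimori line is familiar~\cite{Nishimori}, and rigorous results on the adjacent phase boundary are given in~\cite{Pei}. Necessity of the AT condition for the Sherrington--Kirkpatrick model is due to Toninelli~\cite{Toninelli}. Variational formulas for Ising and spherical perceptrons were obtained recently; see~\cite{CM,OpenAI}. Our argument needs no formula for the mismatched free energy, which lets us treat general priors.

Three borrowed ideas underlie Theorem~\ref{th:nec}. They are the cavity scheme~\cite{ASS,Talagrand}, the uniform concentration of many orthogonal replicas~\cite{Subag,CPS}, and the detection of condensation through a planted model~\cite{CKPZ}.

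\section{Proof of the Necessary Condition}
\label{sec:nec}
We show that under RS the free energy grows by $\FF$ per added element, while its total is at most $K\FF$. For an inadmissible solution the total is smaller by a multiple of $K$, and this cannot persist as $K$ grows.

\subsection{Preliminaries}
The letter $C$ denotes constants independent of $K$. The assumptions give
\begin{equation}
|u'(y,s)|\le C(w+|s|),\qquad -C(w^2+s^2)\le u(y,s)\le C,
\label{eq:growth}
\end{equation}
and the same for $u_0$. Thus $\bar\rho\ge e^{-C(w^2+\omega^2)}$, and the $p$th absolute moment of the output posterior is at most $C_p(w+|\omega|)^p$. In particular $|g|\le C(w+|\omega|)$, $g'$ is polynomially bounded, and the scalar expectations are continuous in $\Theta$. By the Cram\'er--Rao inequality, $\omega\mapsto\omega+vg$ has derivative at least $1/(1+Cv)$.

Put $\bme=\bmx_0/\|\bmx_0\|$, taking a constant unit vector if $\bmx_0=0$, and put $\bm\zeta=H\bme$. In this section we draw $y_\mu$ from $\rho_0(\cdot|\sqrt{r_0}\zeta_\mu)$. Since $u_0''$ is bounded, both relative entropies between this model and the original one are at most
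\[
CN\,\EE\big(\|\bmx_0\|/\sqrt K-\sqrt{r_0}\big)^2=O(1).
\]
The two models therefore have the same events of vanishing probability, so the change is harmless. With probability tending to one,
\begin{equation}
\|H\|_{\rm op}^2\le CK,\qquad\textstyle\sum_\mu w(y_\mu)^2\le CK,\qquad\big|\|\bmx_0\|^2/K-r_0\big|\le K^{-1/4}.
\label{eq:good}
\end{equation}
Let $a_K$ be $\EE\log\ZZ$, interpolated linearly in $N$ to $N=\alpha K$. By \eqref{eq:growth}, $|a_K|\le CK$.

\subsection{Cavity evaluation}
\begin{lemma}\label{lem:cavity}
Assume RS. Take a subsequence along which $(m_K,q_K,r_K)$ converges in law to $(m,q,r)$, and define $E,F,G$ by \eqref{eq:out}. Then $\Theta$ is almost surely a solution. The following limits hold jointly in law, with scalar expectations in (a) and (b) taken given $\Theta$.

(a) The posterior of $L$ fixed elements tends to $\prod_{k\le L}P_{b_k}$, with $b_k$ conditionally independent copies of $b$. The empirical law of the $\langle x_k\rangle$ tends to the law of $f(b)$.

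(b) Let $\phi$ be continuous in its last three arguments, and polynomially bounded in $w(y)$ and its last four. With $s^1,s^2$ drawn independently from the output posterior,
\[
\frac1N\sum_\mu\phi\big(y_\mu,\sqrt{r_0}\zeta_\mu,\langle s_\mu\rangle,s_\mu(\bmx^1),s_\mu(\bmx^2)\big)\to\EE\phi(y,s_0,\omega+vg,s^1,s^2).
\]

(c) $a_{K+1}-a_K\to\EE\FF(\Theta)$, and $(\log\ZZ-a_K)/K\to0$.
\end{lemma}

\begin{IEEEproof}
The posterior variance of $\bmx^1\cdot\bmx^2$ is at least $\|\mathrm{Cov}(\bmx)\|_F^2$. Hence RS gives
\begin{equation}
\|\mathrm{Cov}(\bmx)\|_F=o(K)\quad\text{in probability}.
\label{eq:pure}
\end{equation}
We use the following projection fact. Suppose that bounded vectors $\bm p(\bmx)$ have squared norm concentrated at $r'$ and mutual overlap concentrated at $q'$. For fresh standard Gaussian vectors $\bm\Gamma_1,\ldots,\bm\Gamma_L$, the posterior law of $(\bm\Gamma_k\cdot\bm p)_k$ is then asymptotically $\prod_k\mathcal N(\bm\Gamma_k\cdot\langle\bm p\rangle,r'-q')$. Indeed, two samples of $\bm p-\langle\bm p\rangle$ are asymptotically orthogonal with squared norm $r'-q'$. The posterior characteristic function of the centered projections therefore approaches the Gaussian one in $L^2$.

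{\em Adding rows.} A new row has
\[
s(\bmx)=\big[\zeta\,\bme\cdot\bmx+\bm\Gamma\cdot(\bmx-(\bme\cdot\bmx)\bme)\big]/\sqrt K,
\]
with $(\zeta,y)$ and $\bm\Gamma$ fresh. By \eqref{eq:growth} and Jensen's inequality, the new posterior gives $\{|s|>t\}$ mass at most
\[
Ce^{-t}\langle e^{|s|}\rangle\exp[C(w^2+\langle s^2\rangle)],
\]
where the brackets refer to the old posterior. Thus all moments of $s$ are bounded under both posteriors. By \eqref{eq:growth}, so are those of the increment of $\log\ZZ$ and of the logarithm of the density ratio. Adding or removing finitely many rows consequently preserves RS, and changes $(m_K,q_K,r_K)$ by $o(1)$ in probability.

By the projection fact, the values of $s$ in $L$ new rows are asymptotically independent $\mathcal N(\omega,v)$ under the old posterior, with independent copies of $(y,s_0,\omega)$. Reweighting turns these laws into output posteriors, and each row adds $\log\bar\rho$ to $\log\ZZ$. Exchangeability and the case $L=2$ give (b) by a second-moment computation.

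{\em Adding columns.} Append $L$ fresh Gaussian columns $\bm\Gamma_k$ to $H$, and $L$ inputs $x_{0k}$ to $\bmx_0$. Multiply the extended matrix on the right by the plane rotation that takes the new unit vector $\bme^+$ to $(\bme,\bm0)$. This produces the system of size $K+L$ with the same $\bm\zeta$ and $\bm y$. Put $\kappa=\bme\cdot\bmx/\sqrt{Kr_0}$ and $\tilde x_k=x_k-\kappa x_{0k}$, where $k$ runs over the new elements. On \eqref{eq:good}, expanding the rotation gives
\[
\bms^+-\bms=\sum_k\Big[\frac{\bm\Gamma_k}{\sqrt K}\tilde x_k+\frac{\bm\zeta}{K\sqrt{r_0}}\Big(x_kx_{0k}-\frac\kappa2x_{0k}^2\Big)-\frac{\bms}{2K}\Big],
\]
up to uniform $o(1)$ errors in the coefficients of $\bm\Gamma_k/\sqrt K$, $\bm\zeta/K$ and $\bms/K$. Write $\bm u'=(u'(y_\mu,s_\mu))_\mu$. By Taylor's formula, the log-likelihood changes by
\begin{equation}
\sum_k\Big[J_k\tilde x_k+\frac U2\tilde x_k^2+T\Big(x_kx_{0k}-\frac\kappa2x_{0k}^2\Big)-\frac S2\Big]+o(1)
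\label{eq:column}
\end{equation}
in probability, where
\[
J_k=\frac{\bm\Gamma_k\cdot\bm u'}{\sqrt K},\qquad U=\frac1K\sum_\mu u''(y_\mu,s_\mu),\qquad T=\frac{\bm\zeta\cdot\bm u'}{K\sqrt{r_0}},\qquad S=\frac{\bms\cdot\bm u'}K .
\]
When $\|\bmx_0\|^2\ge r_0K/2$, the exact change is bounded in absolute value by
\[
C\sum_k|J_k|+\frac CK\Big(\|H\|_{\rm op}^2+\sum_\mu w(y_\mu)^2+\sum_k\|\bm\Gamma_k\|^2\Big),
\]
and the $J_k$ are conditionally Gaussian. This justifies passing to the limit in posterior averages of its exponential, and in their expected logarithms. It also shows that the order parameters are preserved. The event $\|\bmx_0\|^2<r_0K/2$ is exponentially unlikely and contributes $o(1)$.

By (b), $U$ concentrates, and $\bm u'/\sqrt K$ has limiting mutual overlap $F$ and squared norm $G-U$. Also $\kappa\to m/r_0$. Gaussian integration by parts gives
\[
T\to E+\frac m{r_0}(G-F),\qquad S\to Em+Gr-Fq .
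\]
Average the exponential of \eqref{eq:column} over the old posterior, using the projection fact. The limit is a product over $k$ of
\[
\exp\Big[b_kx_k+\tfrac12(G-F)x_k^2-\kappa\sqrt Fz_kx_{0k}-\tfrac12\kappa Ex_{0k}^2-\tfrac12S\Big],\qquad b_k=Ex_{0k}+\sqrt Fz_k .
\]
This proves the first part of (a). Exchangeability and the case $L=2$ give the second part and \eqref{eq:in}. One column adds $\EE\Lambda-Em+Fq/2-Gr/2$ to the mean of $\log\ZZ$. Together with the row increment this gives the first part of (c).

Given $\bmx_0$, the rows are independent, so the Efron--Stein inequality bounds the conditional variance of $\log\ZZ$ by $CK$. Write $H=\tilde H(I-\bme\bme^T)+\bm\zeta\bme^T$ with $\tilde H$ an independent Gaussian matrix. By \eqref{eq:growth}, $\EE[\log\ZZ|\bmx_0]$ is a $CK$-Lipschitz symmetric function of $\bme$. Two independent copies of $\bme$ are $o(1)$ apart after sorting, which completes (c).
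\end{IEEEproof}

\subsection{Planted model}
Write $\hat\bmxi=\bmxi/\|\bmxi\|$, with an arbitrary unit value at $\bmxi=0$.

\begin{lemma}\label{lem:plant}
Fix $B,c>0$ and $\tau\in(0,1)$. Let $\bmxi$ have $K$ independent centered elements in $[-2,2]$, with average variance $v_K\ge1/B$ and Gaussian-channel mutual informations $I_k(\gamma)$. Let $W_1,\ldots,W_N$, $N\le BK$, be probability densities relative to $Dt$ with
\begin{equation}
|(\log W_\mu)'(t)|\le B(1+|t|),\qquad \log W_\mu(t)\le B(1+|t|).
\label{eq:class}
\end{equation}
Suppose that
\[
\sum_\mu\Psi_{W_\mu}(\tau)-\sup_{\gamma\ge0}\Big\{\sum_kI_k(\gamma)-\tfrac12\gamma(1-\tau)Kv_K\Big\}\ge cK .
\]
Put $\mathcal Y(H)=\EE_{\bmxi}\prod_\mu W_\mu(\bm h_\mu\cdot\hat\bmxi)$. There is $\delta=\delta(B,c,\tau)>0$ such that, for standard Gaussian $H$, the probability of $\mathcal Y\ge e^{-\delta K}$ tends to zero, uniformly over these data.
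\end{lemma}

\begin{IEEEproof}
The function $\mathcal Y$ is the density, relative to the Gaussian law, of the planted matrix
\[
H=\tilde H(I-\hat\bmxi\hat\bmxi^T)+\bm t\hat\bmxi^T .
\]
Here $\tilde H$ is Gaussian, $t_\mu\sim W_\mu Dt$, and all variables are independent. Let $\pi$ be the law of $(\bmxi,\bm t,\tilde H)$.

{\em Step 1: $\EE_\pi\log\mathcal Y\ge cK-o(K)$.} We use a variant of the adaptive interpolation of~\cite{BKMMZ}. Observe the first $j$ planted rows and $\sqrt\gamma\bmxi+\bm z$, and put
\[
\psi_j(\gamma)=\EE\log\EE_{\bmxi'}\Big[e^{\bmxi'\cdot(\gamma\bmxi+\sqrt\gamma\bm z)-\gamma\|\bmxi'\|^2/2}\prod_{\mu\le j}W_\mu(\bm h_\mu\cdot\hat\bmxi')\Big].
\]
Let $\bar\bmxi$ and $\mathrm{Cov}$ be the posterior mean and covariance. The standard Gaussian-channel identities are $\psi_j'=\frac12\EE\|\bar\bmxi\|^2\le2K$ and $\psi_j''=\frac12\EE\|\mathrm{Cov}\|_F^2$. The increment $\psi_{j+1}-\psi_j$ is the mean relative entropy of the predictive law of $\bm h_{j+1}$ with respect to the Gaussian law. By convexity it lies in $[0,C]$.

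Let $\bar\psi_j(\gamma)$ be the average of $\psi_j$ over $[\gamma,\gamma+K^{-1/2}]$. On any such window, $\EE\|\mathrm{Cov}\|_F^2$ averages to at most $4K^{3/2}$. Also $\|\bmxi\|^2/K-v_K\to0$. Hence the cosine between a posterior sample and $\bar\bmxi$ differs from $\sqrt{\tau'}$ by $o(1)$ in probability, where $\tau'=\min\{1,\|\bar\bmxi\|^2/(Kv_K)\}$. If $\bar\bmxi=0$, use any fixed direction.

Project $\bm h_{j+1}$ on this direction. The projected predictive law is asymptotically that of $\sqrt{\tau'}\,t_{j+1}+\sqrt{1-\tau'}\,z$. Data processing and weak lower semicontinuity of relative entropy give
\[
\bar\psi_{j+1}-\bar\psi_j\ge\EE\Psi_{W_{j+1}}(\tau')-o(1),
\]
where $\EE$ includes the window average. The error is uniform, because the class \eqref{eq:class} is relatively compact under locally uniform convergence and $\Psi_W(\tau')$ is jointly continuous on its closure.

Moreover $\Psi_W$ is nondecreasing and convex. Indeed, for a Brownian motion $X$ and $M_\tau=\EE[W(X_1)|X_\tau]$, one has $\Psi_W'(\tau)=\frac12\EE[(\partial M_\tau)^2/M_\tau]$. This is the mean of a convex function of the martingale $(M_\tau,\partial M_\tau)$, where $\partial$ is the space derivative.

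Define
\[
D_j=\min_{\gamma\ge0}\{\bar\psi_j(\gamma)-\gamma\tau Kv_K/2\}.
\]
The minimum exists since $\psi_j'\to Kv_K/2$ as $\gamma\to\infty$. At a minimizer for $j+1$ we have $\bar\psi_{j+1}'\ge\tau Kv_K/2$. The bound on the increments gives $|\bar\psi'_{j+1}-\bar\psi_j'|\le C\sqrt K$, so $\EE\tau'\ge\tau-o(1)$ there. Jensen's inequality now yields
\[
D_{j+1}\ge D_j+\Psi_{W_{j+1}}(\tau)-o(1).
\]
Finally, $\bar\psi_0\ge\psi_0=\gamma Kv_K/2-\sum_kI_k$ and $D_N\le\EE_\pi\log\mathcal Y+2\sqrt K$. Summing over $j$ completes the step.

{\em Step 2: change of measure.} Suppose that the Gaussian probability of $\mathcal Y\ge e^{-\delta K}$ stays above a positive constant along a subsequence. Since $\EE\mathcal Y=1$, the event
\[
e^{-\delta K}\le\mathcal Y\le K,\qquad\|H\|_{\rm op}\le C\sqrt K
\]
has $\pi$-probability at least $e^{-\delta K-O(1)}$. Fix $\eta>0$. By \eqref{eq:class} and Chernoff's bound, there is $M$ such that $\sum_\mu t_\mu^21\{|t_\mu|>M\}\le\eta K$ outside an event of $\pi$-probability $e^{-\eta K/8}$. Take $\delta<\eta/16$, and let $\nu$ be $\pi$ conditioned on both properties. Its relative entropy with respect to $\pi$ is at most $2\delta K$ for large $K$.

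We use two transport inequalities. A law at relative entropy $D$ from a product of $n$ measures can be coupled to it with mean Hamming distance at most $\sqrt{nD/2}$~\cite{Marton}. If the reference law is standard Gaussian, there is a coupling with mean squared distance at most $2D$~\cite{T2}. Apply the first to $(\bmxi,\bm t)$, and the second to $\tilde H$ conditionally on them. This couples $\nu$ to $\pi$.

Mark the $\pi$-sample with primes, and let $d_H$ be the Hamming distance. With probability tending to one,
\[
\|\bm t-\bm t'\|^2\le4M^2d_H+4\eta K,\qquad\|\hat\bmxi-\hat\bmxi'\|^2\le Cd_H/K,\qquad\|\tilde H'\|_{\rm op}+\|\bm t'\|\le C\sqrt K .
\]
For $\delta$ small enough, it follows that $\|H-H'\|_F\le C\sqrt{\eta K}$ with probability at least $1-\eta$.

By \eqref{eq:class}, $\log\mathcal Y$ is $C\sqrt K$-Lipschitz on $\{\|H\|_{\rm op}\le C\sqrt K\}$, and it is always at most $B(N+\sqrt N\|H\|_{\rm op})$. Hence $\EE_\pi\log\mathcal Y\le C\sqrt\eta K+o(K)$, with $C$ independent of $\eta$. For small $\eta$ this contradicts Step~1.
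\end{IEEEproof}

\subsection{Average over channel matrix}
\begin{lemma}\label{lem:upper}
In the setting of Lemma~\ref{lem:cavity}, fix $\Theta$ in the support of the limit law. Then $\limsup a_K/K\le\FF(\Theta)$ along the subsequence. The inequality is strict if $\Theta$ is not admissible.
\end{lemma}

\begin{IEEEproof}
Fix a small $\Delta>0$. Constants below do not depend on $\Delta$, and $\epsilon$ denotes quantities that tend to zero with $\Delta$.

Take the $b_k$ to be quantiles of the law of $b$, ordered like the $\langle x_k\rangle$. Take $\omega_\mu$ to solve $\omega+vg(y_\mu,\omega)=\langle s_\mu\rangle$. Round all of them to multiples of $\Delta$. Let $f_k,g_\mu,\bar\rho_\mu,W_\mu$ be the resulting scalar objects. By Lemma~\ref{lem:cavity}, with probability bounded away from zero,
\[
\|\bm b\|^2+\|\bm\omega\|^2\le CK,\qquad\|\bm f-\langle\bmx\rangle\|\le C\Delta\sqrt K,\qquad\|\bm\omega+v\bm g-\langle\bms\rangle\|\le\epsilon\sqrt K,
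\]
and the order parameters and the empirical averages used below are within $\epsilon$ of their values at $\Theta$. We work on this event and on \eqref{eq:good}.

Let $H'=H+(\bm\zeta'-\bm\zeta)\bme^T$ with $\bm\zeta'$ a fresh Gaussian vector. This is a standard Gaussian matrix independent of $(\bmx_0,\bm y)$. Put $\bmxi=\bmx-\bm f$ and $\bm t=H'\hat\bmxi$. By RS and \eqref{eq:pure}, outside a set of vanishing posterior mass,
\[
\big|\|\bmx\|^2-rK\big|+\big|\|\bmxi\|^2-vK\big|+|\bm b\cdot\bmxi|+\sqrt K|\bme\cdot\bmxi|+|\bm g\cdot(\bms-\langle\bms\rangle)|\le\epsilon K.
\]
For such $\bmx$, the vector $\bms$ is within $\epsilon\sqrt K$ of $\bm\omega+v\bm g+\sqrt v\,\bm t$, and $|\bm g\cdot\bm t|\le\epsilon K$. By \eqref{eq:growth}, replacing $\bms$ by that vector changes the log-likelihood by at most $\epsilon K$. Now use the identities
\begin{align*}
P(dx_k)&=e^{\Lambda(b_k)-b_kx_k-(G-F)x_k^2/2}P_{b_k}(dx_k),\\
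\rho(y_\mu|\omega_\mu+vg_\mu+\sqrt v\,t_\mu)&=\bar\rho_\mu\,e^{\sqrt vg_\mu t_\mu+vg_\mu^2/2}\,W_\mu(t_\mu).
\end{align*}
Since $\EE[bf]=Em+Fv$ and $\alpha\EE[g^2]=F$, the prefactors multiply to at most $e^{K(\FF+\epsilon)}$.

Let $n=\lceil1/\Delta\rceil$. By \eqref{eq:pure}, $n$ posterior samples also satisfy $|\hat\bmxi^i\cdot\hat\bmxi^j|\le\Delta$ for $i\ne j$, outside a set of vanishing mass. Therefore
\begin{equation}
\log\ZZ\le K(\FF+\epsilon)+\mathcal L,\qquad
\mathcal L=\frac1n\log\int_{|\hat\bmxi^i\cdot\hat\bmxi^j|\le\Delta\ (i\ne j)}\prod_{i=1}^n\Big[\prod_\mu W_\mu(t^i_\mu)\prod_kP_{b_k}(dx^i_k)\Big].
\label{eq:band}
\end{equation}

The vectors $\bm b,\bm\omega$ depend on $H'$, and the replicas serve to remove this dependence. Condition on $\bm y$ and fix a lattice point $(\bm b,\bm\omega)$ for which the domain of integration has positive measure. The gradient of $\mathcal L$ in $H'$ is an average of matrices $n^{-1}\sum_i\bm d^i(\hat\bmxi^i)^T$, where $d^i_\mu=(\log W_\mu)'(t_\mu^i)$. On the convex set $\|H'\|_{\rm op}\le C\sqrt K$ we have $\|\bm d^i\|^2\le CK$. The squared Frobenius norm of the gradient is thus at most $CK(1/n+\Delta)\le CK\Delta$.

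Extend $\mathcal L$ from this set with the same Lipschitz constant. There are at most $(C/\Delta)^{K+N}$ lattice points. By Gaussian concentration and a union bound, with probability tending to one, every $\mathcal L$ is within $CK\sqrt{\Delta\log(1/\Delta)}$ of its median.

For a fixed lattice point, dropping the constraint gives $\mathcal L\le\log\mathcal Y(H')$, with $\mathcal Y$ as in Lemma~\ref{lem:plant}. Since $\EE\mathcal Y=1$, the median is at most a constant. Now \eqref{eq:band}, Lemma~\ref{lem:cavity}(c) and $\Delta\to0$ prove the first assertion.

Suppose that $\Sigma(\tau)<0$. Keep only the rows with $w(y_\mu)+|\omega_\mu|\le M$. They satisfy \eqref{eq:class} with $B=B(M)$. For $M$ large and $\Delta$ small, they also satisfy the hypothesis of Lemma~\ref{lem:plant} with $c=|\Sigma(\tau)|/2$. Here the supremum over $\gamma$ passes to the limit because $I_k'(\gamma)\le1/(2\gamma)$ confines it to a bounded interval. Each discarded factor has mean one over its own row. By Markov's inequality, the full $\mathcal Y$ is at most $K$ times the reduced one with probability at least $1-1/K$. The median of $\mathcal L$ is therefore at most $-\delta K+\log K$, with $\delta>0$ independent of $\Delta$. This proves strictness.
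\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:nec}}
The sequence $a_K/K$ is bounded, and its increments are $(a_{K+1}-a_K-a_K/K)/(K+1)$. Since the harmonic series diverges,
\[
\liminf_{K\to\infty}(a_{K+1}-a_K-a_K/K)\le0 .
\]
Take a subsequence realizing this lower limit, along which $a_K/K\to a$ and Lemma~\ref{lem:cavity} applies. Then $\EE\FF(\Theta)\le a$. By Lemma~\ref{lem:upper}, $a\le\FF$ on the support of $\Theta$. Continuity gives $\FF=a$ on the whole support, so every point of the support is admissible.

It remains to derive the AT condition. The law $W\,Dt$ has mean zero and variance $1+vg'$. Its Hermite expansion gives $\Psi_W(\tau)/\tau^2\to v^2g'^2/4$ as $\tau\to0$. The function $\EE I_b$ is concave and equals $\gamma v/2-\gamma^2\EE[V^2]/4+o(\gamma^2)$. By Fatou's lemma,
\[
\limsup_{\tau\to0}\frac{\Sigma(\tau)}{\tau^2}\le\frac{v^2(1-\lambda)}{4\EE[V^2]} .
\]
Admissibility thus implies $\lambda\le1$.\hfill\IEEEQED

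\section{Proof of the Breakdown}
\label{sec:main}
We take $P=P_0$, and let $\rho$ be either $\rho_0(1+\theta\chi)$ or, for Theorem~\ref{th:cdma}, the Gaussian channel of variance $\sigma_0^2-\theta$. For small $|\theta|$ our assumptions hold uniformly, and
\begin{equation}
|u-u_0|\le C|\theta|(w^2+s^2).
\label{eq:close}
\end{equation}
For $v>0$, derivatives of $\log\bar\rho$ in $(\omega,v,\theta)$ are polynomials in output-posterior means of polynomially bounded functions. The scalar expectations are therefore smooth wherever $v>0$, $F>0$ and $m^2<r_0q$.

\subsection{Matched solutions}
We have $\varphi_{\rm out}'=\EE[g^2]/2$. This derivative is bounded and nondecreasing, and it is positive at $q=0$ because $\EE[s_0|y]\not\equiv0$. The second term of $\Phi_\alpha$ has derivative $-E(q)/2$, where the minimizer $E(q)$ vanishes at $q=0$ and diverges as $q\to r_0$. Every maximizer thus lies in $(0,r_0)$ and gives a solution $(q,q,r_0,E,E,0)$ with $E>0$. Since $\varphi_{\rm out}$ is strictly increasing, maximizers are nondecreasing in $\alpha$. In particular the maximizer is unique for all but countably many $\alpha$.

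Undoing the centering in $W$ gives, for any detector,
\begin{equation}
\Psi_W(\tau)=\int M\log M\,Dt-\frac{\tau vg^2}2,\qquad M(t)=\frac{\bar\rho_{(1-\tau)v}(y|\omega+\sqrt{\tau v}\,t)}{\bar\rho_v(y|\omega)} .
\label{eq:M}
\end{equation}
Consider any matched solution $(q,q,r_0,E,E,0)$. By \eqref{eq:M} and the chain rule for mutual information,
\begin{align*}
\alpha\EE\Psi_W(\tau)&=\alpha\varphi_{\rm out}(q+\tau v)-\alpha\varphi_{\rm out}(q)-\tau vE/2,\\
\EE I_b(\gamma)&=\gamma r_0/2-\varphi_{\rm in}(E+\gamma)+\varphi_{\rm in}(E).
\end{align*}
Since $\varphi_{\rm in}$ is convex and $\varphi_{\rm in}'(E)=q/2$, substitution in \eqref{eq:Sigma} yields
\begin{equation}
\Sigma(\tau)=\Phi_\alpha(q)-\Phi_\alpha(q+\tau v).
\label{eq:matched}
\end{equation}
At a first-order transition, $\Theta_-$ is therefore admissible, with equality at the interior point $\tau_*=(q_+-q_-)/(r_0-q_-)$.

\subsection{Continuation of the saddle point}
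The condition $\lambda<1$ controls the linearized equations along the matched direction. Mismatch also excites transverse directions, which were studied for the Gaussian channel in~\cite{CKZ}. We show that these are automatically nondegenerate.

\begin{lemma}\label{lem:branch}
If $\lambda<1$ at $\Theta_-$, then for $(\alpha,\theta)$ near $(\alpha_c,0)$ there is a unique solution $\Theta(\alpha,\theta)$ near $\Theta_-$, and it is smooth in $(\alpha,\theta)$.
\end{lemma}

\begin{IEEEproof}
By the implicit function theorem, it suffices to show that every solution $\delta\Theta$ of the linearized equations at $\Theta_-$ is zero. Put $a=\EE[V^2]$, $c=\EE[g'^2]$, and
\[
d=\delta q-\delta m,\qquad p=\delta r,\qquad e=\delta F-\delta E,\qquad j=\delta G/2 .
\]
The maps \eqref{eq:out} and \eqref{eq:in} send the lines $\{m=q,\ r=r_0\}$ and $\{E=F,\ G=0\}$ into each other, with slopes $\alpha c$ and $a$. Hence the equations for $(d,p,e,j)$ close. As $\alpha ca=\lambda\ne1$, it is enough to show that these four numbers vanish.

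{\em Output side.} We may compute with $\delta q=0$. Put $g_2=g'+g^2$ and $X=g_2-\omega g/q$. The logarithm of the true density $p_0(y|\omega)$ varies by $d\cdot X$, and $\log\bar\rho$ varies by $pg_2/2$. Use
\[
E-F=\alpha\EE\Big[g\Big(\frac qm\partial_\omega\log p_0-g\Big)\Big],\qquad \EE[g\,\partial_\omega\phi]=-\EE[X\phi],\qquad\int\partial_\omega^4\bar\rho\,dy=0,
\]
the last two at the matched point. They give $(-e,j)=\frac12\nabla Q_{\rm out}(d,p)$, where
\[
Q_{\rm out}(d,p)=\frac Eqd^2-\alpha\EE\big[(d\cdot X-pg_2/2)^2\big].
\]
The middle identity, applied to $\phi=X$ and $\phi=g'$, gives $E/q-\alpha\EE[X^2]=\alpha\EE[g^2g']-\alpha c$. Since $g'\ge-1/v$,
\begin{equation}
Q_{\rm out}(d,0)\ge-(\alpha c+E/v)d^2.
\label{eq:Qout}
\end{equation}

{\em Input side.} We may compute with $\delta F=0$. Given $b$, the law of $x_0$ is $P_b$. Write $[\cdot,\cdot]=\EE\,\mathrm{Cov}_{P_b}(\cdot,\cdot)$ and $T=-efx+jx^2$. Differentiating \eqref{eq:in} gives $d=ae+[fx,T]$ and $p=[x^2,T]$. That is,
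\[
(-d,p)=\tfrac12\nabla Q_{\rm in}(e,j),\qquad Q_{\rm in}=[T,T]-ae^2 .
\]
Let $Y=(b/E+f)x-x^2$. The density of $b$ has logarithmic derivative $f-b/E$, so integration by parts gives
\[
[fx,Y]=a,\qquad[x^2,Y]=0,\qquad[bx,Y]=v,\qquad[Y,Y]=a+v/E .
\]
The Cauchy--Schwarz inequality for $[T,Y]=-ae$ yields
\begin{equation}
Q_{\rm in}(e,j)\ge-a_1e^2,\qquad a_1=(1/a+E/v)^{-1}.
\label{eq:Qin1}
\end{equation}
For $j=0$ we have $T+eY=ex(b/E-x)$, whose total second moment is $e^2r_0/E$. Expanding $[T+eY,T+eY]$ gives
\begin{equation}
Q_{\rm in}(e,0)=\Big(\frac qE-a_2\Big)e^2,\qquad a_2=\EE\big[(bf/E-f^2-V)^2\big].
\label{eq:Qin2}
\end{equation}
Here $a_2>0$, because $bf$ is unbounded while $f^2+V$ is bounded.

{\em Signature.} The linearized equations say that $\bm k=(d,p,e,j)$ lies in the kernel of the quadratic form
\[
Q=Q_{\rm in}+Q_{\rm out}+2de-2jp .
\]
On the plane $\{p=0,\ d=a_1e\}$, \eqref{eq:Qout} and \eqref{eq:Qin1} give $Q\ge a_1^2e^2(1-\lambda)/a$. On the complementary plane $\{j=0,\ e=-Ed/q\}$, \eqref{eq:Qin2} gives
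\[
Q=-a_2e^2-\alpha\EE[(d\cdot X-pg_2/2)^2].
\]
This is negative definite. Indeed $g_2\not\equiv0$, since $\bar\rho$ is bounded and not constant in $\omega$.

Decompose $\bm k=\bm k_++\bm k_-$ along the two planes. As $\bm k$ is in the kernel, $Q(\bm k_+)=Q(\bm k_-)$, so both vanish. Thus $\bm k_-=0$ and $d=p=e=0$. The output equation then gives $j=0$.
\end{IEEEproof}

\subsection{Exclusion of other saddle points}
We use one result on the matched model, namely Theorem~2 of~\cite{BKMMZ}. For the priors and channels assumed here, if $\Phi_\alpha$ has a unique maximizer $q^*$, then a matched posterior sample satisfies $|\bmx_0\cdot\bmx^1|/K\to q^*$ in probability. By Bayes' rule the same holds for $|\bmx^1\cdot\bmx^2|/K$.

\begin{lemma}\label{lem:local}
Let the transition be nondegenerate, and let $(\alpha,\theta)$ be close enough to $(\alpha_c,0)$, with $\alpha<\alpha_c$. If RS holds, then $\Theta(\alpha,\theta)$ is admissible.
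\end{lemma}

\begin{IEEEproof}
Let RS hold at $(\alpha_i,\theta_i)\to(\alpha_c,0)$, with $\alpha_i<\alpha_c$. Choose an admissible $\Theta_i$ in the support of the limit law from the proof of Theorem~\ref{th:nec}. Solutions are uniformly bounded, so we may assume $\Theta_i\to\Theta$. The limit is an admissible solution of the matched equations at $\alpha_c$. By Lemma~\ref{lem:branch}, it suffices to prove $\Theta=\Theta_-$.

{\em First, $m^2\le q\,q_-$.} Add rows up to a ratio in $(\alpha_i,\alpha_c)$ with a unique maximizer $q^*\le q_-$. Let $\bm n$ be a unit vector determined by the data. Suppose that $\bm n\cdot\bmx_0\ge\sqrt{K(q_-+\epsilon)}$ with probability bounded away from zero. By Jensen's inequality, the same holds simultaneously for any fixed number $n$ of matched samples. But their mean has squared norm at most $K(1/n+q_-+o(1))$, a contradiction for large $n$. Taking $\bm n=\pm\langle\bmx\rangle/\|\langle\bmx\rangle\|$ for the mismatched detector proves the bound for $\Theta_i$, and so for $\Theta$.

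{\em Second, $r=r_0$ and $m=q$.} Fix $\epsilon>0$ and a bounded $\phi(y,s)$, continuous in $s$. Consider the set of $\bmx$ with
\[
\big|\|\bmx\|^2/K-r_0\big|+\Big|\frac1N\sum_\mu\phi(y_\mu,s_\mu(\bmx))-\EE\phi(y,s_0)\Big|>\epsilon .
\]
Its expected mass under the matched posterior is the probability that it contains $\bmx_0$. By Hoeffding's inequality this is at most $e^{-cK}$ for large $K$. By \eqref{eq:good} and \eqref{eq:close}, the mismatched posterior has density at most $e^{C|\theta_i|K}$ relative to the matched one. For large $i$ it therefore gives the set vanishing mass.

By Lemma~\ref{lem:cavity}(b), it follows that $r=r_0$, and that $(y,s)$ has the law of $(y,s_0)$ when $s$ is drawn from the output posterior at $\Theta$. Cancelling $\rho_0(y|s)$ from the two densities, we obtain
\[
\EE_\omega\Big[e^{-(s-\omega)^2/2v}\,\frac{p_0(y|\omega)}{\bar\rho(y|\omega)}\Big]=\EE_\omega\big[e^{-(s-\omega)^2/2v}\big].
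\]
Gaussian convolution is injective, so $p_0=\bar\rho$. Under $p_0$ we have $\EE[\omega|y]=(m/r_0)\EE[s_0|y]$, and under $\bar\rho$ the same formula holds with $q$ in place of $m$. Hence $m=q$.

Now \eqref{eq:out} gives $E=F$ and $G=0$, and the first step gives $q\le q_-$. If $q<q_-$, then \eqref{eq:matched} is negative at $q+\tau v=q_-$, contrary to admissibility. Thus $\Theta=\Theta_-$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
Let $\Sigma_*(\theta)$ be the value of $\Sigma(\tau_*)$ at $\Theta(\alpha_c,\theta)$. By \eqref{eq:matched}, $\Sigma_*(0)=0$. The function is smooth, since the supremum in \eqref{eq:Sigma} is attained at a positive $\gamma$ and $\EE I_b''<0$. We construct $\chi$ with $\Sigma_*''(0)<0$. The idea is that a rapid oscillation in $s$ is damped much more by smoothing with variance $v$ than with the smaller variance $v_1=(1-\tau_*)v$.

Choose a bounded nonzero function $A(y)$ with $\int A\,dy=0$, supported on a set of finite measure where $w$ is bounded. This is possible since the output is not constant. On that set $\rho_0\ge e^{-C_0(1+s^2)}$. Fix $c>C_0$ and put
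\[
\rho_0\chi=A(y)\,e^{-cs^2}\cos(ks).
\]
For each $k$, this $\chi$ has the required regularity. Gaussian smoothing gives
\[
\partial_\theta\bar\rho_v=\frac{A(y)\,\varepsilon(v)}{\sqrt{1+2cv}}\exp\Big[-\frac{c\omega^2}{1+2cv}\Big]\cos\frac{k\omega}{1+2cv},\qquad
\varepsilon(v)=\exp\Big[-\frac{k^2v}{2(1+2cv)}\Big].
\]
At $\theta=0$ we thus have $|\partial_\theta\bar\rho_v|\le C\varepsilon(v)\bar\rho_v$, with $C$ independent of $k$. Derivatives in $\omega$ and $v$ add only polynomial factors in $k$ and $\omega$.

The saddle-point equations involve $\theta$ only through $\bar\rho_v$, which is affine in $\theta$. Their Jacobian at $\theta=0$ does not depend on $k$. Hence, at $\theta=0$,
\[
\partial_\theta\Theta=O(k^C\varepsilon(v)),\qquad\partial^2_\theta\Theta=O(k^C\varepsilon(v)^2).
\]
Differentiate \eqref{eq:Sigma} twice, using \eqref{eq:M}. Every term contains a factor $\varepsilon(v)$, except the one in which both derivatives fall on the explicit $\theta$ in the numerator of $M$. Therefore
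\[
\Sigma_*''(0)=-\alpha_c\,\EE\int\frac{(\partial_\theta\bar\rho_{v_1})^2}{\bar\rho_{v_1}\,\bar\rho_v}\,Dt+O\big(k^C\varepsilon(v)\varepsilon(v_1)\big),
\]
with the arguments of \eqref{eq:M}. By the Riemann--Lebesgue lemma, the expectation divided by $\varepsilon(v_1)^2$ has a positive limit as $k\to\infty$. The ratio $\varepsilon(v)/\varepsilon(v_1)$ decays exponentially in $k^2$. Thus $\Sigma_*''(0)<0$ for a large $k$, which we fix.

Changing the sign of $A$ if necessary, we also have $\Sigma_*'(0)\le0$. Then $\Sigma_*(\theta)<0$ for all small $\theta>0$. By continuity, $\Theta(\alpha,\theta)$ is inadmissible for $\alpha$ in an interval $(\alpha_\theta,\alpha_c)$, and still has $\lambda<1$. By Lemma~\ref{lem:local}, RS fails on that interval.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:cdma}}
For the Gaussian channel, with $t=\tau v$,
\begin{equation}
E=\frac\alpha{\sigma^2+v},\qquad\eta:=\frac{E^2}F=\frac\alpha{\sigma_0^2+\EE(x_0-f)^2},\qquad
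\Psi_W=-\frac12\Big[\frac{tE}\alpha+\log\Big(1-\frac{tE}\alpha\Big)\Big].
\label{eq:gauss}
\end{equation}
Here $f=\tanh b$, $b=E\tilde y$, and $\tilde y=x_0+z/\sqrt\eta$. At $\Theta_-$ we have $\eta=E\le1$ and $\lambda=E\,\EE[V^2]/(\sigma_0^2+v)<1$. Thus Lemmas~\ref{lem:branch} and~\ref{lem:local} apply. A dot will denote the derivative in $\sigma^2$ along the branch, at $\sigma=\sigma_0$ and $\alpha=\alpha_c$.

The error $\EE(x_0-f)^2$ is stationary in $E$ at $E=\eta$, since $f$ is then the optimal estimator. Its derivative in $\eta$ is $-\EE[V^2]$. Hence $\dot\eta=\lambda\dot\eta$, so $\dot\eta=0$. It follows that $\dot v=-2\EE[bfV]\dot E/E$.

The density of $b$, weighted by $V$, is proportional to $e^{-b^2/2E}/\cosh b$. Under this weight, integration by parts shows that $b\tanh b+b^2/E$ has mean one. As $b\tanh b\le b^2/E$, we get $2\EE[bfV]\le v<\alpha/E$. The first equation in \eqref{eq:gauss} gives
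\begin{equation}
\dot v=-1-\alpha\dot E/E^2,
\label{eq:vdot}
\end{equation}
and we conclude that $\dot E<0$.

Hold $t=q_+-q_-$ fixed. The maximizing $\gamma$ in \eqref{eq:Sigma} is $E_+-E$, where $E_+=\alpha/(\sigma_0^2+v-t)$. Then $\gamma=EE_+t/\alpha$ and $\alpha\,\partial_E\Psi_W=t\gamma/(2E)$. The envelope theorem and \eqref{eq:vdot} give
\[
\dot\Sigma=\frac\gamma2+\dot E\Big(\frac t2+\partial_E\EE I_b(\gamma)\Big),
\]
where $\partial_E$ is taken at fixed $\eta$.

Let $i_b(x)$ be the relative entropy of $\mathcal N(\sqrt\gamma x,1)$ with respect to its mixture under $P_b$. Raising $E$ tilts $P_b$ by $-(\tilde y-x)^2/2$. Thus $\partial_E\EE I_b$ is the mean conditional covariance, given $\tilde y$, of $i_b(x_0)$ and $-z^2/(2E)$. Their unconditional covariance is the derivative of $\EE i_b(x_0)$ in $\eta$, with $i_b(x)$ frozen as a function of $(\tilde y,x)$. The true mixture minimizes the mean relative entropy, so freezing has no effect to first order. This derivative is therefore that of the matched conditional mutual information, which is $-t/2$. Subtracting the covariance of the conditional means, we obtain
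\[
\dot\Sigma=\frac\gamma2+\frac{\dot E}{2E}\,\EE\big[(\EE[z^2|\tilde y]-1)\,I_b(\gamma)\big].
\]

By symmetry and concavity of mutual information in the input law, $I_b$ is even and nonincreasing in $|\tilde y|$. On the other hand,
\[
\EE[z^2|\tilde y]-1=E\tilde y^2\Big(1-\frac{2\tanh(E\tilde y)}{\tilde y}\Big)-(1-E).
\]
This has mean zero. The bracket increases with $|\tilde y|$ and $E\le1$, so the expression changes sign once, from negative to positive. The expectation in $\dot\Sigma$ is thus nonpositive, and $\dot\Sigma\ge\gamma/2>0$.

The branch is consequently inadmissible for $\sigma$ slightly below $\sigma_0$ and $\alpha$ close enough to $\alpha_c$. By Lemma~\ref{lem:local}, RS fails when also $\alpha<\alpha_c$. For binary elements this means that the covariance of $x_1$ and $x_2$ does not tend to zero. At the matched point, $\Sigma(1)=\Phi_{\alpha_c}(q_-)-\Phi_{\alpha_c}(1)>0$. This inequality and $\lambda<1$ persist by continuity.

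Finally we show that such a transition exists. Let $v(E)$ be the minimum mean squared error of the binary scalar channel. Matched solutions satisfy $\alpha=E(\sigma_0^2+v(E))$. For $\alpha\le v(1)$ none has $E=1$, and for small $\alpha$ all have $E<1$. At $\alpha=v(1)$, a solution with $E<1$ has
\[
\Sigma(1)\le\log2+\frac\alpha2-\frac\alpha2\log\big(1+v(1)/\sigma_0^2\big).
\]
This is negative for small $\sigma_0$, so by \eqref{eq:matched} the solution is not a maximizer. The maximizers are monotone in $\alpha$ and have a closed graph. They must therefore jump across $E=1$ at some $\alpha_c\in(0,v(1))$.\hfill\IEEEQED

\section{Conclusion}
For Gaussian channel matrices, bounded i.i.d.\ inputs and smooth channels, we have shown that microscopic decoupling requires the inequalities $\Sigma(\tau)\ge0$. Under the additional channel assumptions of Theorem~\ref{th:main}, every nondegenerate first-order transition of the matched detector is a limit of mismatched models that pass the AT test and do not decouple. The failure is established as a positive upper limit in $K$. We have not determined the symmetry-broken phase or its bit error rate, and we do not claim that admissibility is sufficient for RS.

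\end{document}
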